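# Learning local Hamiltonians that are sparse in an unknown Clifford frame

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn a local Hamiltonian from its Gibbs state usually require few terms to act on each qubit. We show that, for Pauli commuting local Hamiltonians, it suffices that this holds after conjugation by some *unknown* Clifford circuit. A physical qubit may then lie in $\Theta(n)$ terms. At any fixed temperature, our algorithm recovers all coefficients to accuracy $\epsilon$, without knowing the terms, from an optimal $O(\epsilon^{-2}\log n)$ copies. It runs in polynomial time and uses only single-qubit measurements. At fixed accuracy, the result extends to non-commuting Hamiltonians in which each term anticommutes with boundedly many others. This strengthens a theorem of Liu, who treated full-rank or sparse tableaux using polynomially many copies and a linear-depth Clifford circuit.

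## 1 Introduction

Recovering a Hamiltonian from copies of its Gibbs state is the quantum counterpart of learning a Markov random field. The standard classical algorithms [Bre15, VMLC16, KM17] examine the effect of changing one spin. Their cost is exponential in the number, or the total strength, of the interactions at that spin. This quantity depends on the coordinates, and it can greatly overstate the difficulty of the problem.

**Ising models with a hub: a classical example.** Consider

$$H=a_0Z_0+\sum_{j=1}^{n-1}a_jZ_0Z_j. \tag{1}$$

Spin $0$ lies in all $n$ terms, so degree-based bounds are exponential in $n$. Yet the model is a tree, and trees are easy to learn [CL68]. Indeed, the variables $Z_0,Z_0Z_1,\dots,Z_0Z_{n-1}$ are independent. We ask whether a model remains easy when such a change of variables is unknown and only makes its degree bounded.

**Learning local Hamiltonians: earlier work.** Liu [Liu20] proposed learning a Pauli commuting local Hamiltonian by diagonalizing it with a linear-depth Clifford circuit. His Theorem 1.2 uses $\mathrm{poly}(n)$ copies under either of two conditions on the tableau of the terms: its rows are independent, or each row and column has $O(\log n)$ nonzero entries. His Open Problem 4.1 asks whether a shallow circuit suffices.

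For known terms, Anshu, Arunachalam, Kuwahara and Soleimanifar gave a sample-efficient algorithm on lattices [AAKS20], and a time-efficient one for commuting terms [AAKS21]. Bounded-degree Hamiltonians were then learned optimally at high temperature [HKT22] and in polynomial time at every fixed temperature [BLMT24]. Nearly optimal bounds on lattices appear in [CAN25, Yan26].

For unknown terms, Lewis, Tang and Wright [LTW26] handle bounded degree at high temperature. Bergamaschi [Ber26] handles an unknown lattice at any inverse temperature $\beta$, with $\widetilde O_\beta(\epsilon^{-2})\log n$ copies and time whose dependence on $n$ is $n^{\mathrm{poly}(\beta)}$. All these later guarantees assume bounded degree on the physical qubits, so none covers Liu's first condition. Random dense ensembles, which we do not treat, are studied in [AACH26].

### 1.1 Main result: learning Hamiltonians of bounded tableau degree

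Let $\mathcal P_k$ be the set of non-identity Paulis of weight at most $k$ on $n$ qubits. We consider

$$H=\sum_{P\in\mathcal P_k}a_PP,\qquad |a_P|\le\beta,\qquad \rho=\frac{e^{-H}}{\operatorname{Tr}e^{-H}},$$

with the inverse temperature absorbed into the coefficients. The *terms* are the $P$ with $a_P\neq0$. They are unknown to the learner, who is given only the numerical parameters. To *learn $H$ to accuracy $\epsilon$* is to estimate every $a_P$, $P\in\mathcal P_k$, within $\epsilon$. This identifies the terms exactly if all nonzero coefficients exceed $2\epsilon$ in magnitude.

The *tableau* [AG04] is the binary matrix with one row for each term, listing its $n$ $X$-bits and $n$ $Z$-bits.

**Definition 1.1 (Tableau degree).** *The tableau degree of $H$ is the least $d\ge1$ such that the column space of its tableau is spanned by vectors of Hamming weight at most $d$.*

For commuting terms, this is the smallest degree of $UHU^\dagger$ over all Clifford circuits $U$ (Lemma 3.1). Here degree means the largest number of terms on one qubit. Liu's two conditions give tableau degree $1$ and $O(\log n)$, respectively. Throughout, put

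$$\lambda=\beta d,\qquad r=\min\{2k,\lfloor\log_2 2d\rfloor\}.$$

**Theorem 1.2.** *Suppose that the terms of $H$ commute and that its tableau degree is at most $d$. For $0<\epsilon,\delta\le 1/2$, one can learn $H$ to accuracy $\epsilon$, with probability at least $1-\delta$, from*

$$(2^kd)^{O(d)}\,e^{4\beta d(r+3)}\,\frac{\log(n/\delta)}{\epsilon^2}$$

*copies of $\rho$, using non-adaptive single-qubit Pauli measurements. For fixed $k$ and $d$, the running time is $n^{k(2d+1)}\operatorname{poly}(e^\beta,1/\epsilon,\log(n/\delta))$.*

The dependence on $n$ and $\epsilon$ is optimal, and the temperature exponent $\beta dr$ is optimal up to an absolute constant factor. Both lower bounds hold even for classical models of physical degree $d$ (Proposition 4.1). At fixed accuracy we can also dispense with commutativity.

**Theorem 1.3.** *Fix $k,d,\beta,\epsilon$. Suppose that $H$ has tableau degree at most $d$ and that each term anticommutes with at most $d$ terms. Then $H$ can be learned to accuracy $\epsilon$, with probability at least $1-\delta$, from $O(\log(n/\delta))$ copies in time $n^{O(1)}\log(1/\delta)$, using the same measurements.*

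Theorem 1.3 covers every $k$-local Hamiltonian that some Clifford circuit maps to one of bounded locality and degree. For example, take any bounded-degree local $H_0$ and any Pauli $R$ on qubits $1,\dots,n-1$. Conjugating $H_0+hZ_0$ by controlled-$R$ attaches $Z_0$ to every term that anticommutes with $R$, and there may be $\Theta(n)$ of these.

To our knowledge, Theorem 1.2 is new even classically. It covers zero-field Ising models on any graph in which every two vertices are separated by a cut of at most $d$ edges, since the cuts of a Gomory–Hu tree [GH61] span the cut space.

The exponent of the running time grows with $d$. For logarithmic physical degree we therefore add a second post-processing method, adapted from interaction screening (Proposition 3.9).

**Corollary 1.4.** *For fixed $k$ and $\beta$, a Pauli commuting Hamiltonian satisfying either condition of [Liu20] can be learned in time $\mathrm{poly}(n,1/\epsilon)$ with no entangling gates. Under the full-rank condition, $O(\epsilon^{-2}\log n)$ copies suffice.*

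This answers Liu's open problem for all these classes. Some restriction on $H$ is necessary, by Proposition 4.1.

**Paper organization.** Section 2 describes the algorithm. Sections 3.1 and 3.2 collect the tools, and Sections 3.3–3.5 prove the three results in order. Section 4 gives lower bounds and discusses limitations.

## 2 Main algorithm

We identify Paulis, up to phase, with vectors in $\mathbb F_2^{2n}$. Write $\langle P,Q\rangle=1$ if $P$ and $Q$ anticommute, and $0$ otherwise. The map

$$\partial_QX=\tfrac12(X-QXQ)$$

keeps the Pauli components of $X$ that anticommute with $Q$. Call a Pauli $Q$ *light* if it anticommutes with at most $d$ terms. Then $\|\partial_QH\|\le\lambda$, although $Q$ may act on every qubit.

Let $\tau$ be the normalized trace and $f=2^n\rho$. The *marginal* on a subspace $V\subseteq\mathbb F_2^{2n}$ is

$$f_V=\sum_{R\in V}\operatorname{Tr}(\rho R)\,R.$$

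### 2.1 Algorithm overview

In example (1), the Pauli $X^{\otimes n}$ flips only the first term. Hence $\Pr[Z_0=-1]=e^{2a_0}\Pr[Z_0=1]$. A flip of all $n$ qubits thus gives an identity that can be checked on one qubit.

More generally, if the terms commute and $V$ contains the terms of $\partial_QH$, then

$$Qf_VQ=e^{2\partial_QH}f_V.$$

This identity involves only the action of $Q$ on $V$, so we never have to find $Q$ itself. To learn $a_S$, we guess $B=\partial_QH$ for a light $Q$ that anticommutes with $S$.

A wrong guess can satisfy the identity on one subspace. We therefore require it to survive every enlargement of that subspace by $d$ local Paulis, allowing a different flip $W$ each time. One enlargement contains the true $\partial_QH$. There, the fact that conjugations by $Q$ and $W$ commute forces the guessed coefficient of $S$ to be correct.

The pattern of guessing a neighborhood and testing all enlargements is due to Bresler, Mossel and Sly [BMS08]. Related searches are used in [CAN25, Ber26]. In those works the perturbation acts on a known site, whereas ours is unknown and nonlocal.

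### 2.2 The algorithm for commuting terms

Set

$$\Gamma=(2d)!\,e^{2\lambda(r+2)},\qquad \Lambda=2^{2d+2}d\,e^{2\lambda},\qquad \xi=\frac{\epsilon}{5\Lambda\Gamma},$$

and define the residual

$$\operatorname{Res}_V(W,B)=\|Wf_VW-e^{2B}f_V\|.$$

(1) **Measuring.** Estimate $\operatorname{Tr}(\rho R)$ within $\xi$ for every Pauli $R$ of weight at most $k(2d+1)$. Then perform steps (2)–(4) for each $S\in\mathcal P_k$.

(2) **Listing proposals.** A *proposal* consists of a set $T\subseteq\mathcal P_k$ with $|T|\le d$ and an operator $B=\sum_{P\in T}b_PP$, where $b_P\in\xi\mathbb Z\cap[-\beta,\beta]$. Put $b_P=0$ outside $T$.

(3) **Challenging a proposal.** For each $T'\subseteq\mathcal P_k$ with $|T'|\le d$, let $V=\operatorname{span}(T\cup T'\cup\{S\})$. Search for a Pauli $W$, on the qubits supporting $V$, that anticommutes with $S$ and has estimated residual at most $3\Lambda\xi$. Accept the proposal if the search succeeds for every $T'$.

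(4) **Reading the coefficient.** Output $b_S$ from any accepted proposal.

## 3 Proof techniques

### 3.1 Tableau degree and light Paulis

**Lemma 3.1 (Tableau degree).** *The tableau degree is at most $d$ if and only if the light Paulis span $\mathbb F_2^{2n}$. For $H\ne0$, it is Clifford invariant, is at most the largest column weight, and equals $1$ when the rows are independent. For commuting terms it equals the minimum degree of a Clifford conjugate.*

*Proof.* The linear map $Q\mapsto(\langle P,Q\rangle)_{P\text{ a term}}$ has the column space as its image, and its kernel consists of light Paulis. This proves the equivalence. Clifford circuits preserve commutation, which gives invariance. The columns span the column space, and if the rows are independent, that space contains all unit vectors.

It follows that every Clifford conjugate has degree at least the tableau degree. Conversely, a Clifford circuit turns commuting terms into signed $Z$-strings. CNOT gates then realize every invertible column operation on the $Z$-block, so its nonzero columns can be made into any chosen basis of the column space. ∎

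Let $\mathcal B_j$ be the set of products of at most $j$ light Paulis. The next lemma says that a few light flips expose every coefficient of a short local operator.

**Lemma 3.2 (Extracting coefficients).** *Suppose that the light Paulis span. Let $F=\sum c_PP$ involve at most $2d$ elements of $\mathcal P_k$. For every unit vector $x$,*

$$\max_P|c_P|\le(2d)!\max_{E\in\mathcal B_r}\|FEx\|.$$

*The same holds for $x=\rho^{1/2}$ with the Hilbert–Schmidt norm.*

*Proof.* Let $s\le2d$ be the number of Paulis involved. We claim that the sign matrix $((-1)^{\langle P,E\rangle})$, with rows indexed by $E\in\mathcal B_r$, has rank $s$. Otherwise some nonzero function

$$h(E)=\sum_P z_P(-1)^{\langle P,E\rangle}$$

with rational $z_P$ vanishes on $\mathcal B_r$. There are two cases.

Suppose that $r=\lfloor\log_22d\rfloor$. We use a halving argument, as in partial identification [WY16]. If $h$ involves at least two characters, some light $Q$ separates two of them. The functions $h(E)\pm h(E+Q)$ vanish on $\mathcal B_{r-1}$, and one of them involves between $1$ and half of the characters. After at most $r$ such steps, a nonzero multiple of one character vanishes at $E=0$. This is impossible.

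Suppose that $r=2k$. The function $h$ is a multilinear polynomial of degree at most $2k$ in the bits of $E$. Rescale it to have coprime integer coefficients. Modulo $2$, it is then a nonzero polynomial of degree at most $2k$. This remains true in the coordinates of a basis of light Paulis. In those coordinates, take an inclusion-minimal monomial. Its indicator vector lies in $\mathcal B_{2k}$, and $h$ is odd there. This contradiction proves the claim.

Now choose a nonsingular $s\times s$ submatrix. Its determinant is a nonzero integer, so the entries of its inverse have magnitude at most $(s-1)!$. Apply this inverse to the equations

$$EFEx=\sum_P(-1)^{\langle P,E\rangle}c_PPx,$$

and use $\|Px\|=1$. ∎

### 3.2 Marginals from single-qubit measurements

Let $\mathcal A_V$ be the algebra spanned by the Paulis in $V$. The map $f\mapsto f_V$ averages over conjugation by all Paulis that commute with $V$. It is therefore a unital quantum channel. It commutes with Pauli conjugations and with multiplication by elements of $\mathcal A_V$. In particular, $f_V$ is positive definite, $\tau(f_V)=1$, and $\tau(f_VX)=\tau(fX)$ for $X\in\mathcal A_V$.

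We use the Pauli shadow estimator of [HKP20]. Measure each qubit in an independent, uniformly random Pauli basis. For $R$ of weight $w$, let $\hat o(R)$ be $3^w$ times the product of the outcomes on its support if the bases there match $R$, and $0$ otherwise. Extend $\hat o$ linearly. Then $\mathbb E\,\hat o(R)=\operatorname{Tr}(\rho R)$ and $|\hat o(R)|\le3^w$. Hoeffding's inequality and a union bound give the following.

**Lemma 3.3.** *With $O(9^w\xi^{-2}w\log(n/\delta))$ copies, all Pauli expectations of weight at most $w$ can be estimated within $\xi$, with probability at least $1-\delta$.*

### 3.3 Commuting Hamiltonians

Assume here that the terms commute, and let $\mathcal C$ be the commutative algebra they generate. It is spanned by Paulis, so it contains every $f_V$ and is preserved by Pauli conjugation. As in [AAKS21], consider the effective Hamiltonian $K=-\log f_V\in\mathcal C$. For every Pauli $W$,

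$$Wf_VW=e^{2\partial_WK}f_V. \tag{2}$$

For light $Q$, we have $QfQ=e^{2\partial_QH}f\succeq e^{-2\lambda}f$. Passing to marginals gives

$$Qf_VQ\succeq e^{-2\lambda}f_V. \tag{3}$$

If $V$ also contains the terms of $\partial_QH$, it gives

$$Qf_VQ=e^{2\partial_QH}f_V,\qquad\text{and hence}\qquad \partial_QK=\partial_QH. \tag{4}$$

**Lemma 3.4 (Two flips agree).** *Let $Q$ be light and let $V$ contain the terms of $\partial_QH$. Let $B$ be a proposal, and let $W$ be any Pauli with $\operatorname{Res}_V(W,B)\le\eta\le1/\Gamma$. If $S\in\mathcal P_k$ anticommutes with both $Q$ and $W$, then $|a_S-b_S|\le\Gamma\eta$.*

*Proof.* Since $\tau(f_V)=1$, some unit joint eigenvector $x$ of $\mathcal C$ has $f_V$-eigenvalue at least $1$. For $E\in\mathcal B_{r+1}$, the vector $y=Ex$ is also a joint eigenvector. Write $f_Vy=py$ and $(\partial_WK)y=cy$. By (3), $p\ge e^{-2\lambda(r+1)}$. By (2),

$$\|(e^{2c}-e^{2B})y\|\le\eta/p\le\tfrac12e^{-2\lambda}.$$

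Since $\|B\|\le\lambda$, we have $\|e^{2B}y\|\ge e^{-2\lambda}$, and therefore $e^{2c}\ge\frac12e^{-2\lambda}$. For each eigenvalue $b$ of $B$, the mean value theorem now gives $|c-b|\le e^{2\lambda}|e^{2c}-e^{2b}|$. Expanding $y$ in an eigenbasis of $B$ yields

$$\|(\partial_WK-B)Ex\|\le\eta e^{2\lambda(r+2)}\qquad(E\in\mathcal B_{r+1}). \tag{5}$$

The maps $\partial_Q$ and $\partial_W$ commute. Thus, by (4),

$$F:=\partial_Q(\partial_WK-B)=\partial_W\partial_QH-\partial_QB.$$

This operator involves at most $2d$ elements of $\mathcal P_k$, and its coefficient at $S$ is $a_S-b_S$. For $E\in\mathcal B_r$, applying (5) to $E$ and $QE$ gives $\|FEx\|\le\eta e^{2\lambda(r+2)}$. Lemma 3.2 completes the proof. ∎

*Proof of Theorem 1.2.* Suppose that step (1) succeeds. Each tested subspace has at most $2^{2d+1}$ elements. Thus $\|f_V\|\le2^{2d+1}$, and $f_V$ is estimated within $2^{2d+1}\xi$ in operator norm. This changes a residual by at most $\Lambda\xi$. We allow a further numerical error of $\Lambda\xi$.

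Fix $S$. By Lemma 3.1, some light $Q$ anticommutes with it.

To see that a proposal is accepted, let $T$ be the terms of $\partial_QH$, and obtain $B$ by rounding their coefficients toward zero. For every challenge, take $W$ to be the restriction of $Q$ to the relevant qubits. By (4), the true residual is at most $2d\xi e^{2\lambda}\|f_V\|\le\Lambda\xi$. The computed residual is therefore at most $3\Lambda\xi$.

Conversely, every accepted proposal survives the challenge in which $T'$ is the set of terms of $\partial_QH$. Its true residual there is at most $5\Lambda\xi=\epsilon/\Gamma$. Lemma 3.4 gives $|a_S-b_S|\le\epsilon$.

Lemma 3.3 with $w=k(2d+1)$ gives the number of copies. For fixed $k,d$, there are $O(n^{k(2d+1)})$ triples $(S,T,T')$. Each has at most $(2\beta/\xi+1)^d$ coefficient choices and constantly many flips, and each test uses matrices of constant size. This gives the running time. ∎

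### 3.4 Non-commuting Hamiltonians

We now assume the hypotheses of Theorem 1.3. Identity (4) can fail, so we instead test the short-time dynamics generated by $\log f_V$.

For positive definite $g,g'$ of normalized trace $1$, write

$$\|X\|_g=\tau(X^\dagger Xg)^{1/2},\qquad D(g'\|g)=\tau\big(g'(\log g'-\log g)\big).$$

For $E\in\mathcal B_j$, data processing gives a substitute for (3):

$$D(Ef_VE\|f_V)\le D(EfE\|f)\le2\|\partial_EH\|\le2j\lambda. \tag{6}$$

**Lemma 3.5 (Changing the state).** *If $\|X\|\le1$ and $\|X\|_g\le\eta<1$, then*

$$\|X\|_{g'}^2\le\frac{D(g'\|g)+\log2}{2\log(1/\eta)}.$$

*Proof.* Measure $\{X^\dagger X,I-X^\dagger X\}$. Let $p$ and $p'$ be the probabilities of the first outcome under $g$ and $g'$. Data processing gives $D(g'\|g)\ge p'\log(1/p)-\log2$. ∎

**Lemma 3.6 (Conditioning).** *If $V$ is spanned by at most $j$ elements of $\mathcal P_k$, then the least eigenvalue $p$ of $f_V$ satisfies $\log(1/p)\le2^{kj}(2j\lambda+\log2)$.*

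*Proof.* The marginal acts on at most $kj$ qubits. The projector $\Pi$ onto its lowest eigenspace therefore satisfies $\tau(\Pi)\ge2^{-kj}$, and $\tau(f_V\Pi)\le p$. Choose light Paulis whose commutation patterns form a basis of the dual of $V$. The average of $Ef_VE$ over their products is $I$. Hence some $E\in\mathcal B_j$ has $\tau(Ef_VE\,\Pi)\ge2^{-kj}$. Apply Lemma 3.5 and (6). ∎

For $t>0$, define

$$\operatorname{Err}_V(W,B)=\min_{\substack{Y\in\mathcal A_V\\ \|Y\|\le4\lambda^2t^2}}\big\|Wf_V^{it}Wf_V^{-it}-I-2itB-Y\big\|_{f_V}.$$

The next lemma shows that the correct guess has small error, uniformly over all enlargements. Its proof combines a Lieb–Robinson bound on the anticommutation graph (compare [WH20]) with the isometry and resolvent method of [Pet03, CV20].

**Lemma 3.7 (Completeness).** *For all $t,\eta>0$ there is an $L=L(t,\eta,d,\beta)$ with the following property. Every light $Q$ has a set $T_Q$ of at most $L$ terms, including those of $\partial_QH$, such that $\operatorname{Err}_V(Q,\partial_QH)\le\eta$ for every subspace $V\supseteq T_Q$.*

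*Proof.* Put $A=\partial_QH$ and $g=QfQ$. Join two terms if they anticommute, and let $T_Q$ consist of the terms within distance $\ell$ of the terms of $A$. Then $|T_Q|\le d(d+1)^\ell$. Let $\tilde H$ be the corresponding part of $H$. Below, $o(1)$ refers to $\ell\to\infty$ and is uniform in $n$, $H$, $Q$ and $V\supseteq T_Q$.

*Step 1: truncating the dynamics.* Define

$$\alpha_v(X)=e^{-ivH}Xe^{ivH},\qquad u(v)=g^{iv}f^{-iv}=e^{-iv(H-2A)}e^{ivH}.$$

Define $\tilde\alpha_v$ and $\tilde u(v)\in\mathcal A_V$ by replacing $H$ with $\tilde H$ in the exponentials. For a term $P$,

$$\frac{\mathrm d}{\mathrm dv}\alpha_v(P)=-i[\alpha_v(\partial_PH),\alpha_v(P)],\qquad \frac{\mathrm du}{\mathrm dv}=2i\,u(v)\alpha_v(A). \tag{7}$$

The truncated dynamics satisfies the same equations, with the same $\partial_PH$, when $P$ is at distance less than $\ell$.

Let $e_j(v)$ be the maximum of $\|\alpha_v(P)-\tilde\alpha_v(P)\|$ over terms at distance at most $j$. Duhamel's formula gives $e_j(v)\le2\lambda\left|\int_0^ve_{j+1}\right|$ for $j<\ell$, and $e_\ell\le2$. Iterating, and then using the second equation of (7), gives

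$$\|u(v)-\tilde u(v)\|\le m_\ell(v):=2\min\Big\{1,\frac{(2\lambda|v|)^{\ell+1}}{(\ell+1)!}\Big\}. \tag{8}$$

Also, $\|\tilde u(v)-I\|\le2\lambda|v|$ and $\|\tilde\alpha_v(A)-A\|\le2\lambda^2|v|$. Integrating the equation for $\tilde u$ gives

$$\|\tilde u(t)-I-2itA\|\le4\lambda^2t^2. \tag{9}$$

*Step 2: comparing resolvents.* Give matrices the inner product $(X,Y)=\tau(X^\dagger Y)$, with norm $|\cdot|$. Put $\Omega=f^{1/2}$ and $\Delta(X)=gXf^{-1}$. Then $\Delta$ is positive and $\Delta^{iv}\Omega=u(v)\Omega$. Define $\Omega_V$ and $\Delta_V$ on $\mathcal A_V$ in the same way, using $f_V$ and $g_V=Qf_VQ$.

The map $J(X\Omega_V)=X\Omega$, for $X\in\mathcal A_V$, is an isometry. Since $(X\Omega,\Delta Y\Omega)=\tau(gYX^\dagger)$, it satisfies $J^\dagger\Delta J=\Delta_V$. For $s>0$, set

$$\psi=(\Delta+s)^{-1}\Omega,\qquad \psi_V=J(\Delta_V+s)^{-1}\Omega_V.$$

We have $J^\dagger(\Delta+s)(\psi-\psi_V)=0$. Thus $\psi_V$ is the best approximation to $\psi$ in $\mathcal A_V\Omega$ for the quadratic form of $\Delta+s$.

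Use the identities

$$\frac1{x+s}=\frac{1-\tanh(\frac12\log(x/s))}{2s},\qquad \tanh\frac y2=2\int_0^\infty\frac{\sin(vy)}{\sinh(\pi v)}\,\mathrm dv.$$

They show that $\psi=X_s\Omega$, where

$$X_s=\frac1{2s}\Big(I-\int_0^\infty\frac{s^{-iv}u(v)-s^{iv}u(-v)}{i\sinh(\pi v)}\,\mathrm dv\Big).$$

Replacing $u$ by $\tilde u$ gives an element of $\mathcal A_V$ within $\gamma_\ell/s$ of $X_s$ in operator norm, where $\gamma_\ell=\int_0^\infty m_\ell(v)/\sinh(\pi v)\,\mathrm dv$. Since $m_\ell(v)\le4\lambda|v|$, dominated convergence gives $\gamma_\ell\to0$. For every matrix $X$,

$$s|X\Omega|^2\le(X\Omega,(\Delta+s)X\Omega)\le(1+s)\|X\|^2.$$

The best approximation property therefore gives $s|\psi-\psi_V|^2\le(1+s)\gamma_\ell^2/s^2=o(1)$.

*Step 3: returning to real time.* The closed linear span of the functions $1/(x+s)$ is an algebra, by the resolvent identity. By Stone–Weierstrass, it is all of $C_0([0,\infty))$. Hence, for each fixed $\varphi$ in that space,

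$$|\varphi(\Delta)\Omega-J\varphi(\Delta_V)\Omega_V|=o(1). \tag{10}$$

Choose a continuous $0\le\varphi\le1$, compactly supported in $(0,\infty)$, that equals $1$ when $|\log x|\le8\lambda/\eta$. Since $|(\log\Delta)\Omega|=|2A\Omega|\le2\lambda$, we have $|(1-\varphi(\Delta))\Omega|\le\eta/4$. By (10), also $|(1-\varphi(\Delta_V))\Omega_V|\le\eta/4+o(1)$. Applying (10) to $x^{it}\varphi(x)$ now gives

$$\|u(t)-g_V^{it}f_V^{-it}\|_f=|\Delta^{it}\Omega-J\Delta_V^{it}\Omega_V|\le\eta/2+o(1).$$

By (8), we may replace $u(t)$ by $\tilde u(t)$. The difference then lies in $\mathcal A_V$, where $\|\cdot\|_f=\|\cdot\|_{f_V}$. For large enough $\ell$, (9) proves the lemma. ∎

**Lemma 3.8 (Soundness).** *There are $t,\eta>0$, depending only on $k,d,\beta,\epsilon$, with the following property. Let $Q$ be light and $A=\partial_QH$. Let $B=\sum b_PP$ involve at most $d$ elements of $\mathcal P_k$, with $|b_P|\le\beta$. Suppose that $A,B\in\mathcal A_V$ and that a Pauli $W$ satisfies*

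$$\operatorname{Err}_V(Q,A)\le\eta,\qquad \operatorname{Err}_V(W,B)\le\eta,\qquad D(Wf_VW\|f_V)\le2\lambda+2.$$

*Then $|a_S-b_S|\le\epsilon$ for every $S\in\mathcal P_k$ that anticommutes with both $Q$ and $W$.*

*Proof.* Take $t\le1/(2\lambda)$ and put $\theta(X)=f_V^{it}Xf_V^{-it}$. By hypothesis,

$$\theta(W)=W(I+2itB+Y+X),\qquad \theta(Q)=Q(I+2itA+Y'+X'),$$

where $\|Y\|,\|Y'\|\le4\lambda^2t^2$ and $\|X\|_{f_V},\|X'\|_{f_V}\le\eta$. Unitarity gives $\|X\|,\|X'\|\le4$. Expand

$$\theta(W)\theta(Q)=W(I+2itB+Y)Q(I+2itA+Y')+W(I+2itB+Y)QX'+WX\theta(Q).$$

In the norm $\|\cdot\|_{f_V}$, the second summand is at most $3\eta$. The third has norm $\|X\|_{\theta(Qf_VQ)}$. Since $\theta$ fixes $f_V$, (6) gives $D(\theta(Qf_VQ)\|f_V)\le2\lambda$. By Lemma 3.5, the third summand therefore tends to zero with $\eta$. Thus

$$\theta(W)\theta(Q)=WQ\big(I+2it(QBQ+A)\big)+O(\lambda^2t^2)+o_\eta(1)$$

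in this norm, where $o_\eta(1)\to0$ as $\eta\to0$ at a rate depending only on $\lambda$. The same argument, using the assumed entropy bound for $W$, gives

$$\theta(Q)\theta(W)=QW\big(I+2it(WAW+B)\big)+O(\lambda^2t^2)+o_\eta(1).$$

Now $WQ=\pm QW$, and $\theta(W)\theta(Q)=\pm\theta(Q)\theta(W)$ with the same sign. Comparing the two expansions shows that $F=\partial_WA-\partial_QB\in\mathcal A_V$ satisfies

$$\|F\|_f=\|F\|_{f_V}\le O(\lambda^2t)+o_\eta(1)/t.$$

We can make this arbitrarily small by choosing first $t$ and then $\eta$. Since $\|F\|\le2\lambda$, Lemma 3.5 and (6) then give

$$\|FE\rho^{1/2}\|_{\mathrm{HS}}=\|F\|_{EfE}\le\epsilon/(2d)!\qquad(E\in\mathcal B_r).$$

The coefficient of $S$ in $F$ is $a_S-b_S$, so Lemma 3.2 applies. ∎

*Proof of Theorem 1.3.* Take $t,\eta$ from Lemma 3.8, and take $L$ from Lemma 3.7 with error $\eta/4$. Modify the algorithm of Section 2.2 as follows.

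- The sets $T,T'$ have size at most $L$.
- The operator $B$ uses at most $d$ elements of $T$, with coefficients in $[-\beta,\beta]$ on a grid of spacing $\eta/(8td)$.
- A flip $W$ anticommuting with $S$ passes if its estimated $\operatorname{Err}_V(W,B)$ is at most $3\eta/4$ and its estimated $D(Wf_VW\|f_V)$ is at most $2\lambda+1$.

Every tested marginal acts on constantly many qubits and, by Lemma 3.6, has eigenvalues bounded below by a positive constant. Both test quantities are uniformly continuous on such matrices, and the minimization defining $\operatorname{Err}$ has constant dimension. Constant accuracy in Lemma 3.3 therefore suffices to compute them within $\eta/4$ and $1$, respectively. This takes $O(\log(n/\delta))$ copies and total time $n^{O(kL)}\log(1/\delta)$.

Choose a light $Q$ that anticommutes with $S$. By Lemma 3.7, the proposal with $T=T_Q$ and $B$ a rounding of $\partial_QH$ has true error at most $\eta/2$ in every challenge, using the restriction of $Q$ as the flip. By (6), it is accepted. Any accepted proposal survives the challenge $T'=T_Q$, where all hypotheses of Lemma 3.8 hold. Its coefficient at $S$ is therefore correct within $\epsilon$. ∎

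### 3.5 Classical post-processing at logarithmic degree

It remains to obtain polynomial time under Liu's sparse condition. We adapt interaction screening [VMLC16]; see [JSV+26] for a classical version based on moments. The point to check is that the candidate terms need not commute.

**Proposition 3.9.** *Fix $k$. Suppose that the terms commute, and that the sum of $|a_P|$ over the terms on any one qubit is at most $\omega$. Then the measurements of Section 3.2 suffice to learn $H$ to accuracy $\epsilon$, with probability at least $1-\delta$, using $\operatorname{poly}(n,e^\omega)\,\epsilon^{-2}\log(1/\delta)$ copies and expected arithmetic operations.*

*Proof.* For each $Q\in\{X_j,Z_j\}_{j\le n}$, we learn the coefficient vector $a$ of $A=\partial_QH$. Let $B=\sum b_PP$ range over combinations of those $P\in\mathcal P_k$ that anticommute with $Q$, with $\|b\|_1\le\omega$. Define $G_P(b)=\operatorname{Re}\operatorname{Tr}(\rho Pe^B)$ and $F=B-A$.

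The operator $\sigma=\rho e^A\succeq e^{-\omega}\rho$ commutes with $A$ and $Q$. Let $\Pi_x$ and $\Pi'_y$ be the spectral projectors of $A$ and $B$, and put $w(x,y)=\operatorname{Tr}(\sigma\Pi_x\Pi'_y)\ge0$. Conjugation by $Q$ shows that $w(-x,-y)=w(x,y)$. Hence

$$(b-a)\cdot G(b)=\sum_{x,y}w(x,y)(y-x)e^{y-x}=\sum_{x,y}w(x,y)(y-x)\sinh(y-x)\ge\operatorname{Tr}(\sigma F^2).$$

The matrix $\Phi(E)=EFE\rho^{1/2}$ is a multilinear polynomial of degree at most $2k$ in the bits of $E$. Each single-qubit Pauli $R$ satisfies $R\rho R\preceq e^{2\omega}\rho$. So $\|\Phi(E)\|_{\mathrm{HS}}\le e^{2k\omega}\operatorname{Tr}(\rho F^2)^{1/2}$ whenever $E$ has at most $2k$ nonzero bits.

Each of the at most $(2n+1)^{2k}$ monomial coefficients of $\Phi$ is a signed sum of at most $2^{2k}$ such values. By Parseval, the average of $\|\Phi(E)\|_{\mathrm{HS}}^2$ over all $E$ is $\|b-a\|_2^2$. Together these facts give

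$$(b-a)\cdot G(b)\ge\kappa\|b-a\|_2^2,\qquad \kappa=e^{-\omega}\big((4n+2)e^\omega\big)^{-4k}.$$

To estimate $G$ from one copy, draw $j$ from the Poisson distribution of mean $3^k\|b\|_1$. Draw $P_1,\dots,P_j$ independently with probabilities proportional to $|b_P|$, and set

$$\hat G_P=e^{3^k\|b\|_1}\,3^{-kj}\operatorname{Re}\hat o\Big(P\prod_{i=1}^j\operatorname{sign}(b_{P_i})P_i\Big).$$

The exponential series shows that $\mathbb E\hat G=G$. Moreover, $\|\hat G\|_2^2\le C:=|\mathcal P_k|\,9^ke^{2\cdot3^k\omega}$.

Starting from $b^{(1)}=0$, let $b^{(m+1)}$ be the Euclidean projection of $b^{(m)}-\hat G/(\kappa m)$ onto the $\ell_1$ ball, using a fresh copy at each step. The mean squared errors satisfy

$$e_{m+1}\le(1-2/m)e_m+C/(\kappa m)^2.$$

Induction gives $e_{m+1}\le C/(\kappa^2m)$. After $\lceil4C/(\kappa\epsilon)^2\rceil$ steps, the error is at most $\epsilon$ with probability at least $3/4$. Take coordinatewise medians of $O(\log(n/\delta))$ runs for each $Q$. ∎

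Corollary 1.4 follows from Theorem 1.2 with $d=1$ and Proposition 3.9 with $\omega=O(\log n)$.

## 4 Discussion

**Optimality of the number of copies.** The following bound uses the usual Fano argument [SW12, HKT22], with a perturbation that is visible only when several stiff spins flip together.

**Proposition 4.1.** *Let $k,d,\beta\ge2$, $\epsilon\le1/(3d)$ and $n\ge16d^4$. Learning classical $k$-local Hamiltonians of physical degree at most $d$ to accuracy $\epsilon$, with success probability $2/3$, requires $\Omega(d^{-2}e^{\beta dr/12}\epsilon^{-2}\log n)$ copies, whatever the measurements.*

*Proof.* Put $h=\lfloor d/2\rfloor$ and $q=\min\{k,\lfloor\log_2d\rfloor\}$. Form $M=\lfloor n/(qh)\rfloor$ disjoint blocks, each consisting of $q$ disjoint cliques of size $h$. Give each clique the Hamiltonian $-\frac\beta2(\sum_iZ_i+\sum_{i<j}Z_iZ_j)$, and let $\mu_0$ be the resulting Gibbs distribution.

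Flipping $j\ge1$ spins of a clique from $+1$ costs energy $\beta j(h-j+1)\ge\beta h$. A given spin therefore equals $-1$ with probability at most $2^he^{-\beta h}\le e^{-\beta h/2}$. Mark one spin in each clique, and let $\Pi_j$ indicate that all marked spins of block $j$ equal $-1$. Then $\mu_0(\Pi_j)\le e^{-\beta hq/2}$.

Let $\mu_j$ be obtained by adding $\gamma\Pi_j$ to the Hamiltonian, where $\gamma=3\cdot2^q\epsilon\le1$, and dropping the constant term. The degree is at most $h+2^{q-1}\le d$, and the coefficients remain bounded by $\beta$. Coefficients in block $j$ change by $3\epsilon$, so a learner identifies $j$. Since $\mu_j(\Pi_j)\ge e^{-\gamma}\mu_0(\Pi_j)$,

$$D(\mu_j\|\mu_0)\le\gamma\big(\mu_0(\Pi_j)-\mu_j(\Pi_j)\big)\le\gamma^2e^{-\beta hq/2}.$$

All the states are diagonal, so copies are equivalent to classical samples. For $N$ copies, Fano's inequality gives $N\gamma^2e^{-\beta hq/2}\ge\frac23\log M-\log2=\Omega(\log n)$. Finally, $\gamma\le3d\epsilon$, $h\ge d/3$ and $q\ge r/2$. ∎

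**Why anticommutation must be limited.** The tableau condition alone does not imply Theorem 1.3. Consider $H_a=aX_0+\sum_{j=1}^{n-1}Z_0Z_j$ for $a\in\{0,1\}$. Both Hamiltonians have tableau degree $1$.

Under $H_1$, the magnetization $m=\sum_{j\ge1}Z_j$ has the distribution of a sum of uniform signs, reweighted by $\cosh\sqrt{1+m^2}$. The normalizer is at least $(\cosh1)^{n-1}$, so $|m|<n/4$ has exponentially small probability. Given $m$, the mean of $X_0$ has magnitude at most $(1+m^2)^{-1/2}$. The symmetrized relative entropy of the two Gibbs states is therefore $|\operatorname{Tr}(\rho_1X_0)|=O(1/n)$, and distinguishing them takes $\Omega(n)$ copies.

**Limits of the post-processing.** Our search over proposals makes the exponent of $n$ grow with $d$. In Theorem 1.3 the exponent also depends on $\beta$ and $\epsilon$, and the constants are large. For non-commuting Hamiltonians on a physical lattice, [CAN25, Ber26, Yan26] have much better dependence on these two parameters.

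**Open Problem 4.2.** *Can Theorem 1.2 be achieved in time $n^{O(k)}$ for every fixed $d,\beta,\epsilon$? Can the cost in Theorem 1.3 be made polynomial in $1/\epsilon$?*
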